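# Coded Caching with Shared and Private Caches: Asymptotically Optimal File-Wise Linear Schemes Need Not Know the Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a broadcast network in which each of $K$ users has a private cache and is connected to one of $\Lambda$ helper caches. We ask how much the server gains by knowing the user-to-helper cache association when it fills the caches. We assume $N\ge K$ files and unrestricted subpacketization, and we study file-wise linear schemes, in which caches store linear functions of individual files and the delivery is linear. First, we construct a scheme whose placement uses only an upper bound $L$ on the number of users per helper, and which achieves an explicit tradeoff $\mathcal R_L$. Second, we prove a converse for all file-wise linear schemes that know the association. If the largest load is $L$ and $\Lambda_0$ helpers have this load, then our scheme, given $N/\Lambda_0$ extra files of memory per helper, is at least as good as all of them. For fixed $L$ and $\Lambda_0\to\infty$, the optimal file-wise linear rate converges to $\mathcal R_L$ in every memory regime, whether or not the association is known. Coding in the placement is essential here. With an unknown association and $L\ge2$, uncoded placement asymptotically loses a factor larger than $3/2$ at some memory sizes.

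## I. Introduction

Coded caching uses content stored in advance to make one transmission useful to many users [1]. For dedicated caches and $N\ge K$, the Maddah-Ali–Niesen (MaN) scheme is optimal under uncoded placement [2], [3]. Parrinello, Ünsal and Elia obtained the corresponding result for caches shared by several users [4].

Peter, Namboodiri and Rajan [5] studied the network that has both kinds of caches, and distinguished two scenarios. If the association of users to helpers is unknown at placement, they split each file between the schemes of [1] and [4]. If it is known, they fit each private cache to the helper behind it and obtain smaller rates. They proved optimality in two special regimes: where the MaN placement can be reproduced, and where the rate equals the fraction of a file that one user lacks. The general tradeoff was left open. The follow-up work [6] reduces the subpacketization when the association is known. The hierarchical model of [7] is related, but its users cannot read the helper caches directly.

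The gap between the two scenarios in [5] suggests that mobile users must pay a rate penalty. We show that, for file-wise linear schemes with many equally loaded helpers, this penalty vanishes, and we find the common optimal rate.

### Our Contributions

- We give a coded placement that achieves the tradeoff $\mathcal R_L$ defined in Section II for every association with at most $L$ users per helper (Theorem 1).
- We prove a lower bound for every file-wise linear scheme designed for a known association (Theorem 4). The bound holds for finite networks, and it matches $\mathcal R_L$ as the number of helpers with the largest load $L$ grows. For a uniform association, knowing the association is therefore worth at most one extra copy of the library, spread over the helpers (Corollary 1).
- We show that uncoded placement achieves $\mathcal R_L$ if the association is known (Theorem 3). If it is unknown and $L\geq2$, uncoded placement can asymptotically lose a factor arbitrarily close to $(3L+1)/(2L)$, or more (Theorem 2).

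Theorem 4 does not cover nonlinear schemes, or placements that code across files.

Several ingredients have precedents. Coded placement is used to cope with an unknown set of active users in hotplug coded caching [8], [9]. Exterior-algebra constructions in the spirit of our placement appear in regenerating codes [10]. Our converse uses minimal polynomial bases [11] and a subspace version of the principal partition of a polymatroid [12]. We prove the facts about them that we need.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $u^+=\max(u,0)$. We set $\binom nj=0$ for $j>n$. For a vector space $C$, the space of polynomials in $x$ with coefficients in $C$ is $C[x]$.

Section II defines the model. Sections III and IV treat unknown and known associations, and Section V compares rates. Section VI proves the lower bound, and Section VII concludes.

## II. Problem Setting

A server holds files $W_1,\dots,W_N\in\mathbb F^F$ and has an error-free broadcast link to $K\le N$ users. The designer chooses the finite field $\mathbb F$ and the length $F$. There are $\Lambda$ helper caches of $M_s$ files each, and each user has a private cache of $M_p$ files. We put $m_s=M_s/N$ and $m_p=M_p/N$.

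An association $\mathcal U=\{\mathcal U_1,\dots,\mathcal U_\Lambda\}$ partitions the users into *cells*. The users of $\mathcal U_\lambda$ read helper $\lambda$ at no cost, and $|\mathcal U_\lambda|$ is the *load* of that helper. After the placement, user $k$ requests $W_{d_k}$. The server, which by then knows $\mathcal U$, broadcasts at most $RF$ symbols. Every user must decode without error, for all libraries and demands.

A placement is *uncoded* if the caches store symbols of the files. A scheme is *file-wise linear* if every cached symbol is a linear function of one file, and every broadcast symbol is a linear function of the library. All the schemes in [5], [6] are file-wise linear.

### Performance measure

A triple $(m_s,m_p,R)$ is achievable in a class of schemes if it is a limit of triples attained in that class. We consider the least achievable rate in two scenarios.

- *Association known:* the placement is designed for $\mathcal U$. The optimal file-wise linear rate is $R^{\rm lin}_{\mathcal U}(m_s,m_p)$.
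- *Association unknown:* one placement must serve all associations with loads at most $L$, where $L\le K\le\Lambda L$. The optimal file-wise linear rate is $R^{\rm lin}_L(m_s,m_p)$. The optimal rate with uncoded placement and arbitrary delivery is $R^{\rm unc}_L(m_s,m_p)$.

Clearly $R^{\rm lin}_{\mathcal U}\le R^{\rm lin}_L$ if the loads of $\mathcal U$ are at most $L$.

We now define the tradeoff. For $\rho>0$ and $r\in[L+1]$, let

$$
\pi_j=\binom Lj\rho^{-j},\qquad 
\mu_s=\frac{\pi_r}{\sum_{j=0}^r\pi_j},\qquad 
\mu_p=\frac{\sum_{j=0}^{r-1}j\pi_j}{L\sum_{j=0}^r\pi_j}. \tag{1}
$$

We call $(\mu_s,\mu_p,\rho)$ the *basic point* with parameters $(r,\rho)$. Let $\mathcal K_L$ be the smallest closed convex set that contains all basic points and is closed under increasing any coordinate. Define

$$
\mathcal R_L(m_s,m_p)=\inf\{R:(m_s,m_p,R)\in\mathcal K_L\}.
$$

Thus $\mathcal R_L$ is the lower convex envelope of $L+1$ curves. It is finite except at the origin, and it does not depend on $K$ or $\Lambda$.

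We will often use the identity

$$
(L-j)\pi_j=\rho(j+1)\pi_{j+1}. \tag{2}
$$

Summing it over $j<r$ gives $1-\mu_s-\mu_p=\rho(\mu_p+r\mu_s/L)$. Since $\mu_s=0$ for $r=L+1$, it follows that

$$
\mu_s+\mu_p\ge\frac1{1+\rho},\quad\text{with equality for } r\in\{L,L+1\}. \tag{3}
$$

## III. Networks with the Association Unknown at Placement

**Theorem 1.** For all $L\le K\le\Lambda L$ and all memory sizes,
$$R^{\rm lin}_L(m_s,m_p)\le\mathcal R_L(m_s,m_p).$$

*Proof.* By memory sharing, it suffices to achieve each basic point. Fix $(r,\rho)$. Let $\mathbb F$ have characteristic two and contain distinct elements $\xi_1,\dots,\xi_K$.

Files will be polynomials in the following variables:

- $y_1,\dots,y_L$ and $x_1,\dots,x_K$, each of degree one;
- $z_{\lambda,S,I}$, of degree $r-|I|$, for $\lambda\in[\Lambda]$ and $S,I\subseteq[L]$ with $|S|=r$ and $|I|<r$;
- $J$ auxiliary variables of degree one.

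We work modulo the squares of all variables. In characteristic two, partial derivatives are well defined on this quotient. They commute with each other and square to zero. For variables $u,v$, the operator $\partial_uv+v\partial_u$ is the identity if $u=v$, and is zero otherwise.

Write a polynomial as $w=\sum_{I\subseteq[L]}[w]_I\prod_{i\in I}y_i$, where $[w]_I$ is free of the $y$ variables. Let $\mathcal F_t$ be the space of homogeneous polynomials of degree $t$ with $[w]_I=0$ for $|I|>r$. Each file is an element of $\mathcal F_t$.

*1) Placement phase:* Define

$$
D_k=\partial_{x_k}+\sum_{i=1}^L\xi_k^{\,i-1}\partial_{y_i},\qquad
H_{\lambda,S}(w)=[w]_S+\sum_{|I|<r}\partial_{z_{\lambda,S,I}}[w]_I .
$$

For every $n$, helper $\lambda$ stores $H_{\lambda,S}(W_n)$ for all $S$ of size $r$. User $k$ stores $[D_kW_n]_I$ for all $I$ with $|I|\le r-2$ and $1\notin I$.

User $k$ can then compute $[D_kW_n]_I$ for *all* $|I|\le r-2$. Indeed, $v=D_kW_n$ satisfies $D_kv=0$, so for $1\notin I$,

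$$
[v]_{I\cup\{1\}}=\partial_{x_k}[v]_I+\sum_{i\notin I\cup\{1\}}\xi_k^{\,i-1}[v]_{I\cup\{i\}} .
$$

*2) Association phase:* Once $\mathcal U$ is revealed, choose for each $\lambda$ a list $k_1,\dots,k_L$ of distinct users that begins with the users of $\mathcal U_\lambda$. Any remaining entries are arbitrary. For $T\subseteq[L]$ of size $r-1$, put

$$
Y_{\lambda,T}(w)=\Big[\Big(\prod_{a\in T}D_{k_a}\Big)w\Big]_{\emptyset}
=\sum_{|I|<r}b_{\lambda,T,I}[w]_I . \tag{4}
$$

Expanding the product shows that $b_{\lambda,T,I}$ is a homogeneous polynomial of degree $r-1-|I|$ in the operators $\partial_{x_k}$. For $|I|=r-1$, it is the $(T,I)$ minor of the Vandermonde matrix $(\xi_{k_a}^{\,i-1})_{a,i\in[L]}$, since permanents equal determinants in characteristic two.

If $a\in T$, then $Y_{\lambda,T}(w)$ depends only on the coefficients $[D_{k_a}w]_I$ with $|I|\le r-2$. Hence user $k_a$ knows $Y_{\lambda,T}(W_n)$ for every $n$.

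*3) Delivery phase:* For a user $k=k_a\in\mathcal U_\lambda$, define the operator

$$
\Phi_k=x_k+\sum_{S\ni a,\ |S|=r}\ \sum_{|I|<r}z_{\lambda,S,I}\,b_{\lambda,S\setminus\{a\},I}.
$$

It raises the degree by one and does not involve the $y$ variables. The server broadcasts

$$
X=\sum_{k=1}^K\Phi_kW_{d_k}\in\mathcal F_{t+1}.
$$

*Decoding:* Consider user $k=k_a\in\mathcal U_\lambda$. The commutation rules give

$$
[D_kX]_I=[W_{d_k}]_I+\sum_{j=1}^K\Phi_j[D_kW_{d_j}]_I, \tag{5}
$$

$$
H_{\lambda,S}(X)=\sum_{a'\in S,\ a'\le|\mathcal U_\lambda|}Y_{\lambda,S\setminus\{a'\}}(W_{d_{k_{a'}}})+\sum_{j=1}^K\Phi_jH_{\lambda,S}(W_{d_j}). \tag{6}
$$

The user decodes in three steps.

First, for $|I|\le r-2$, it computes the sum in (5) from its private cache and obtains $[W_{d_k}]_I$.

Second, let $|T|=r-1$ with $a\notin T$, and apply (6) to $S=T\cup\{a\}$. The helper cache determines the last sum. The private cache determines the terms with $a'\ne a$. Thus the user obtains $Y_{\lambda,T}(W_{d_k})$, which it already knows when $a\in T$. It then removes the terms with $|I|\le r-2$ from (4). By the Cauchy–Binet formula, the matrix of minors of order $r-1$ of an invertible matrix is invertible. The user therefore recovers $[W_{d_k}]_I$ for all $|I|=r-1$.

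Third, the stored value $H_{\lambda,S}(W_{d_k})$ now reveals $[W_{d_k}]_S$ for each $|S|=r$.

*Performance of the scheme:* Let $n_t$ be the number of squarefree monomials of degree $t$ that are free of the $y$ variables. Then

$$
F=\sum_{j\le r}\binom Ljn_{t-j},\qquad RF=\sum_{j\le r}\binom Ljn_{t+1-j},
$$

$$
m_sF=\binom Lrn_{t-r},\qquad m_pF=\sum_{j=1}^{r-1}\binom{L-1}{j-1}n_{t-j}.
$$

Take $t=\lfloor J/(1+\rho)\rfloor$ and let $J\to\infty$. For each fixed integer $u$, we have $\binom J{t+u}/\binom Jt\to\rho^u$. The number $n_t$ is a fixed finite nonnegative combination of the numbers $\binom J{t-i}$, so $n_{t+u}/n_t\to\rho^u$ as well. Hence $(m_s,m_p,R)\to(\mu_s,\mu_p,\rho)$. ∎

**Example 1.** Let $L=3$ and $r=2$. For each file $w$, user $k$ stores

$$
\partial_{x_k}[w]_\emptyset+[w]_{\{1\}}+\xi_k[w]_{\{2\}}+\xi_k^2[w]_{\{3\}}.
$$

For any three users, their stored pieces and $[w]_\emptyset$ are equivalent to the four coefficients $[w]_I$ with $|I|\le1$. Whichever three users meet at a helper, they therefore hold three independent subfiles. Equation (5) delivers $[w]_\emptyset$. Equation (6) supplies the three pairwise sums of the MaN scheme on these subfiles. The choice $\rho=1/2$ achieves $(m_s,m_p,R)=(12/19,\,2/19,\,1/2)$.

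### A. Converse for uncoded placement

The next bound shows that Theorem 1 requires coding in the placement.

**Theorem 2.** Fix $L$ and $(m_s,m_p)$, and let $N\ge K=\Lambda L$. Then

$$
\liminf_{\Lambda\to\infty}R^{\rm unc}_L(m_s,m_p)\ge L(1-m_s)-\frac{(L+1)^2}{4}m_p . \tag{7}
$$

For $L\ge2$ and every $\varepsilon>0$, there are memory sizes at which the right side is positive and at least $\big(\frac{3L+1}{2L}-\varepsilon\big)\mathcal R_L(m_s,m_p)$.

*Proof.* We use the acyclic bound [2], [3]. For uncoded placement, distinct demands and any order of the users, it states that

$$
RF\ge\sum_i\#\{\text{symbols of the $i$th user's file available to none of the first $i$ users}\}.
$$

Order the users and the helpers independently at random. Attach the $i$th user to helper number $\lceil i/L\rceil$, and choose random distinct demands.

For a library symbol, let $u$ be the fraction of helpers that do not store it, and let $b$ be the fraction of private caches that store it. Keep the first $hL$ terms of the bound, with $h$ fixed. Sampling these caches with or without replacement differs by $O_{h,L}(1/\Lambda)$ in total variation. Averaging over symbols gives

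$$
R\ge\mathbb E f_h(u,b)-O_{h,L}(1/\Lambda),\qquad 
f_h(u,b)=\sum_{i=1}^{hL}u^{\lceil i/L\rceil}(1-b)^i .
$$

We claim that $f_\infty(u,b)\ge\ell(u,b):=Lu-(L+1)^2b/4$. This is clear for $u=0$, so let $u>0$. If $b\ge u/(L+u)$, then $v=(1-b)^L\le1/(1+u)$, and

$$
f_\infty(u,b)=u\,\frac{1-b}{b}\,\frac{1-v}{1-uv}\ge u^2\,\frac{1-b}b\ge\ell(u,b).
$$

The last step uses $u^2/b+(L+1)^2b/4\ge(L+1)u$. At $b=u/(L+u)$, the expression $u^2(1-b)/b$ equals $Lu$. Since $f_\infty$ is nonincreasing in $b$, the claim also holds for smaller $b$.

By Dini's theorem, $(\ell-f_h)^+\to0$ uniformly on $[0,1]^2$. Together with $\mathbb Eu\ge1-m_s$ and $\mathbb Eb\le m_p$, this proves (7).

At the basic point with $r=2$, we have $\mathcal R_L\le\rho$, and the right side of (7) equals

$$
\rho\cdot\frac{L\rho+(L-1)(3L+1)/4}{\rho^2+L\rho+L(L-1)/2}.
$$

The fraction tends to $(3L+1)/(2L)$ as $\rho\to0$. ∎

## IV. Networks with the Association Known

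When $\mathcal U$ is known, the same tradeoff has a simpler realization.

**Theorem 3.** If $\mathcal U$ is known at placement and its loads are at most $L$, then $\mathcal R_L(m_s,m_p)$ is achievable with uncoded placement and XOR delivery.

*Proof.* Fix $(r,\rho)$. Pad every cell to size $L$ with fictitious users, and add $J$ auxiliary elements that belong to no cell. Call a set of users and auxiliary elements *admissible* if it contains at most $r$ members of each cell.

*1) Placement phase:* Split each file into equal subfiles $W_{n,Y}$, indexed by the admissible sets $Y$ of size $t$. A helper stores $W_{n,Y}$ if $Y$ contains exactly $r$ members of its cell. User $k$ stores $W_{n,Y}$ if $k\in Y$ and its helper does not store it.

*2) Delivery phase:* For each admissible set $Y'$ of size $t+1$, send $\bigoplus_kW_{d_k,Y'\setminus\{k\}}$, where $k$ ranges over the real users in $Y'$.

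*Decoding:* User $k$ lacks $W_{d_k,Y}$ exactly when $Y\cup\{k\}$ is admissible and has size $t+1$. Every other term of the corresponding transmission has an index containing $k$, so the user can cancel it.

*Performance of the scheme:* Let $t=\lfloor J/(1+\rho)\rfloor$ and $J\to\infty$. An admissible set $Y_0$ of users is the user part of $\binom J{t-|Y_0|}\sim\binom Jt\rho^{-|Y_0|}$ subfile indices. This weight factors over the cells. In the limit, an index therefore meets a given cell in $j\le r$ users with probability proportional to $\pi_j$, which gives the memories in (1). Replacing $t$ by $t+1$ multiplies every count asymptotically by $\rho$, so the rate tends to $\rho$. Memory sharing completes the proof. ∎

## V. Numerical Comparisons

Take a uniform association with $L=3$ and the memories $(12/19,2/19)$ of Example 1. The table gives the rates as $\Lambda\to\infty$.

| Scheme | Association | Rate |
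|---|---|---|
| File splitting [5, Theorem 1] | unknown | $29/38\approx0.763$ |
| Any uncoded placement, by (7) | unknown | at least $13/19\approx0.684$ |
| Scheme 2 of [5] | known | $0.75$ |
| Composite scheme of [5] | known | more than $0.64$ |
| Theorem 1 | unknown | $0.5$ |

The composite scheme shares memory between the MaN scheme and Scheme 2. Their limiting points are $(0,b,\frac{1-b}b)$ and $\big(a,\frac{j(1-a)}3,\frac{1-a}a\cdot\frac{3-j}{j+1}\big)$, with $a,b\in(0,1]$ and $j\in\{0,1,2,3\}$. All of these satisfy $R+5m_s+9m_p\ge2\sqrt{15}-3$, which gives the table entry. Scheme 1 of [5] does not apply, because $m_s>(m_s+m_p)^3$. At this point, Theorem 1 thus improves even on the schemes of [5] that know the association.

## VI. Lower Bound and Optimality among File-Wise Linear Schemes

**Theorem 4.** Let $N\ge K$, and suppose that $\Lambda_0\ge1$ cells of $\mathcal U$ have exactly $L$ users. Then

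$$
R^{\rm lin}_{\mathcal U}(m_s,m_p)\ge\mathcal R_L(\hat m_s,\hat m_p),\qquad 
\hat m_s=\frac{\Lambda_0m_s+1}{\Lambda_0+1},\quad 
\hat m_p=\frac{\Lambda_0m_p}{\Lambda_0+1}.
$$

**Corollary 1.** Suppose in addition that $L$ is the largest load of $\mathcal U$.

(i) For all memory sizes, $R^{\rm lin}_L(m_s+1/\Lambda_0,\,m_p)\le R^{\rm lin}_{\mathcal U}(m_s,m_p)$.

(ii) At every memory pair with $m_s>0$,
$$
R^{\rm lin}_{\mathcal U}\le R^{\rm lin}_L\le\mathcal R_L\le\Big(1+\frac1{\Lambda_0}\Big)\Big(1+\frac1{\Lambda_0m_s}\Big)R^{\rm lin}_{\mathcal U}.
$$

(iii) For fixed $L$ and $(m_s,m_p)\ne(0,0)$, both $R^{\rm lin}_{\mathcal U}$ and $R^{\rm lin}_L$ converge to $\mathcal R_L(m_s,m_p)$ as $\Lambda_0\to\infty$.

Under uncoded placement, one can count the users of a cell that know a given symbol. General linear caches admit no such count. We replace it by the degree of an interpolating polynomial. We then divide the library into layers according to the broadcast length they use, and combine the resulting inequalities with suitable multipliers.

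### A. Multipliers

For $0<P\le L$ and $Q>0$, define

$$
\nu(\rho)=\min_{r\in[L]}(P\mu_s+L\mu_p),\qquad V=\inf_{\rho>0}\big(\rho+Q\nu(\rho)\big).
$$

By (3), allowing $r=L+1$ does not change $\nu$, and $\nu(\rho)\le L/(1+\rho)$.

**Lemma 1.** A nonnegative triple $(m_s,m_p,R)$ belongs to $\mathcal K_L$ if $R+Q(Pm_s+Lm_p)\ge V$ for all $0<P\le L$ and $Q>0$.

*Proof.* A triple outside $\mathcal K_L$ is strictly separated from it by a linear functional with nonnegative coefficients. Since $\mathcal K_L$ lies in the nonnegative orthant, a small perturbation makes all coefficients positive. After scaling, the functional has the stated form, with $P,Q>0$.

Suppose $P>L$. By (3), the infimum over basic points is then determined by the family $r=L+1$, and it is unchanged when $P$ is lowered to $L$. Lowering $P$ does not increase the value at the triple. So we may assume $P\le L$, in which case the infimum is $V$. ∎

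Put $c_j=j$ for $0\le j<L$, and $c_L=P$. The next lemma is proved in the Appendix.

**Lemma 2.** There are functions $\alpha_0,\dots,\alpha_{L-1}$ of $\rho>0$ with the following properties, where $\alpha_L=0$, $\beta_0=0$ and $\beta_j=j\alpha_{j-1}$.

(a) The sequence $\beta_0,\dots,\beta_L$ is nondecreasing and concave.

(b) For $j\in[L]$, the difference $\alpha_{j-1}-\alpha_j$ is nonnegative and nonincreasing in $\rho$.

(c) For $0\le j\le L$, the function $\sigma_j=c_j+(L-j)\alpha_j-\rho\beta_j-\nu$ is nonnegative and nonincreasing in $\rho$. Moreover, $\sigma_L=0$.

These functions and $\nu$ extend continuously to $\rho=0$.

### B. Reduction to subspaces

Fix a file-wise linear scheme for $\mathcal U$. From now on, consider only the $\Lambda_0$ cells of Theorem 4 and their users.

Let $A=\mathbb F^{NF}$ be the space of libraries. For $a\in A$, let $a_n$ be the library obtained by setting all files except the $n$th to zero. Let $U_k\subseteq A$ be the joint kernel of the two caches read by user $k$. Because the placement is file-wise, $a\in U_k$ implies $a_n\in U_k$.

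For $i\in[N]$, let $X^{(i)}$ be the broadcast map for the demands $d_k=k+i$, with indices modulo $N$. Define

$$
\phi_k(a)=\big(X^{(i)}(a_{k+i})\big)_{i\in[N]},\qquad 
\phi(C)=\sum_k\phi_k(C),\qquad 
U_k'=\sum_{j\ne k}\phi_j(U_k).
$$

Then $\dim\phi(A)\le R\dim A$, and

$$
a\in U_k\ \text{ and }\ \phi_k(a)\in U'_k\quad\Longrightarrow\quad a=0. \tag{8}
$$

To see (8), suppose that $\phi_k(a)=\sum_{j\ne k}\phi_j(a^j)$ with all $a^j\in U_k$. The library $a_{k+i}-\sum_{j\ne k}a^j_{j+i}$ lies in $U_k$ and in the kernel of $X^{(i)}$. User $k$ cannot distinguish it from the zero library, so $a_{k+i}=0$. This holds for every $i$.

Dimensions and (8) are preserved by extending the field. We may therefore assign distinct field elements $\xi_k$ to the users.

### C. Interpolation degrees in one cell

Fix a cell. In this subsection, $k$ ranges over its $L$ users, while $\phi(C)$ keeps its meaning from above. For a subspace $C\subseteq A$, define the $\mathbb F[x]$-module

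$$
\mathcal E(C)=\{a(x)\in C[x]:a(\xi_k)\in U_k\text{ for all }k\}.
$$

Let $C_j$ be the space of coefficients of $x^j$ in the elements of $\mathcal E(C)$ of degree at most $j$, and let $C_{-1}=0$. Multiplication by $x$ shows that $C_j\subseteq C_{j+1}$. The multiples of $\prod_k(x-\xi_k)$ show that $C_L=C$. Put

$$
p_j(C)=\dim C_j-\dim C_{j-1}\ge0\qquad(0\le j\le L).
$$

The elements of $\mathcal E(C)$ of degree less than $i$ form a space of dimension

$$
e_i(C)=\sum_{j<i}\dim C_j=\sum_j(i-j)^+p_j(C). \tag{9}
$$

For subspaces of $\phi(A)$, we make the same definitions with $U'_k$ in place of $U_k$. Under uncoded placement, $p_j(A)$ is simply the number of symbols known to exactly $j$ users of the cell.

**Lemma 3.** We have

$$
\sum_jc_jp_j(A)\le(Pm_s+Lm_p)\dim A. \tag{10}
$$

Moreover, for every subspace $C\subseteq A$ and every $i\in[L]$,

$$
\sum_{j<i}(L-j)p_j(C)\le\sum_{j\le i}j\,p_j(\phi(C)). \tag{11}
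$$

*Proof.* Let $H$ be the kernel of the helper cache, and let $h\le m_s\dim A$ be its codimension. Lagrange interpolation gives $e_L(A)=\sum_k\dim U_k$. Hence, by (9),

$$
\sum_jjp_j(A)=\sum_k\operatorname{codim}U_k\le Lh+Lm_p\dim A.
$$

An element of $\mathcal E(A)$ of degree less than $L$ vanishes modulo $H$ at $L$ points, so its coefficients lie in $H$. Thus $p_L(A)\ge h$. Subtracting $(L-P)p_L(A)$ proves (10).

For (11), choose a basis of $C$ adapted to the chain $(C_j)$. Lift each basis vector that first appears in $C_j$ to an element of $\mathcal E(C)$ of degree $j$ with that leading coefficient. Let $G_{C,i}(x)$ be the matrix whose columns are the lifts of degree at most $i$. By repeatedly cancelling leading coefficients, every element of $\mathcal E(C)$ of degree at most $i$ is an $\mathbb F[x]$-combination of these columns.

The leading coefficients of the columns are independent. Therefore some maximal minor of $G_{C,i}$ is a nonzero polynomial of degree $\sum_{j\le i}jp_j(C)$. This minor vanishes at $\xi_k$ to order at least $\dim\ker G_{C,i}(\xi_k)$. Consequently,

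$$
\sum_k\dim\ker G_{C,i}(\xi_k)\le\sum_{j\le i}jp_j(C). \tag{12}
$$

The same statements hold for subspaces of $\phi(A)$.

Set $G=G_{C,i-1}$ and $G'=G_{\phi(C),i}$. We claim that

$$
\operatorname{rank}G(\xi_k)\le\dim\ker G'(\xi_k). \tag{13}
$$

Choose columns $a^1,\dots,a^q$ of $G$ whose values at $\xi_k$ are independent, where $q=\operatorname{rank}G(\xi_k)$. The polynomial $(x-\xi_k)\phi_k(a^u(x))$ has degree at most $i$ and vanishes at $\xi_k$. For any other user $k'$ of the cell, its value at $\xi_{k'}$ lies in $\phi_k(U_{k'})\subseteq U'_{k'}$. It therefore belongs to $\mathcal E(\phi(C))$, and

$$
(x-\xi_k)\phi_k(a^u(x))=G'(x)v^u(x)
$$

for some polynomial vector $v^u$. In particular, $v^u(\xi_k)\in\ker G'(\xi_k)$.

Suppose that $\sum_ut_uv^u(\xi_k)=0$ for scalars $t_u$, and put $a=\sum_ut_ua^u$. Then $\sum_ut_uv^u$ is divisible by $x-\xi_k$. Dividing by this factor shows that $\phi_k(a(x))\in\mathcal E(\phi(C))$, and so $\phi_k(a(\xi_k))\in U'_k$. By (8), $a(\xi_k)=0$, so every $t_u$ is zero. The vectors $v^u(\xi_k)$ are thus independent, which proves (13).

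Finally, $G$ has $\sum_{j<i}p_j(C)$ columns. Applying (12) to $G$ gives

$$
\sum_k\operatorname{rank}G(\xi_k)\ge\sum_{j<i}(L-j)p_j(C).
$$

Combining this with (13), and with (12) for $G'$, proves (11). ∎

### D. Layers of the library

Construct a chain $0=C^0\subsetneq C^1\subsetneq\dots\subsetneq A$ as follows. Given $C^{l-1}\ne A$, choose $C^l\supsetneq C^{l-1}$ to minimize

$$
\rho_l=\frac{\dim\phi(C^l)-\dim\phi(C^{l-1})}{n_l},\qquad n_l=\dim C^l-\dim C^{l-1}.
$$

The chain ends at $A$ and does not depend on a cell. Since $C^{l+1}$ was a candidate at step $l$, we have $0\le\rho_1\le\rho_2\le\cdots$. Also,

$$
\sum_ln_l=\dim A,\qquad\sum_ln_l\rho_l\le R\dim A. \tag{14}
$$

For a function $f$ of subspaces, write

$$
\Delta_lf=f(C^l)-f(C^{l-1}),\qquad\Delta'_lf=f(\phi(C^l))-f(\phi(C^{l-1})).
$$

A superscript $\lambda$ will indicate the cell.

**Lemma 4.** For every layer $l$ and every $i\in[L]$,

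$$
\sum_\lambda\big(\Delta'_le_i^\lambda-\rho_l\Delta_le_i^\lambda\big)\ge-i\rho_ln_l .
$$

*Proof.* Let $\bar C=C^l/C^{l-1}$ and $\bar C'=\phi(C^l)/\phi(C^{l-1})$. Each $\phi_k$ induces a map $\bar C\to\bar C'$. By the minimality of $\rho_l$,

$$
\dim\sum_k\phi_k(Y)\ge\rho_l\dim Y\quad\text{for every subspace }Y\subseteq\bar C. \tag{15}
$$

Reduce the elements of $\mathcal E^\lambda(C^l)$ of degree less than $i$ modulo $C^{l-1}$. Their images form a subspace of $\bar C[x]$ of dimension $\Delta_le_i^\lambda$. For $0\le j<i$, let $S_{\lambda,j}$ be the space of coefficients of $x^j$ in the images of degree at most $j$. Define $S'_{\lambda,j}\subseteq\bar C'$ in the same way. Then

$$
\sum_j\dim S_{\lambda,j}=\Delta_le_i^\lambda,\qquad\sum_j\dim S'_{\lambda,j}=\Delta'_le_i^\lambda .
$$

If $k\notin\mathcal U_\lambda$, then $\phi_k$ maps $\mathcal E^\lambda(C^l)$ into $\mathcal E^\lambda(\phi(C^l))$, and hence maps $S_{\lambda,j}$ into $S'_{\lambda,j}$. Enumerate the pairs $(\lambda,j)$ by $u=1,\dots,i\Lambda_0$. For each $k$, the inclusion $\phi_k(S_u)\subseteq S'_u$ then fails for at most $i$ values of $u$.

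We sort the spaces $S_u$ into a chain. Let $Y^0_t=\bar C$ for integers $t\le0$ and $Y^0_t=0$ for $t>0$. Define

$$
Y^u_t=Y^{u-1}_t+\big(Y^{u-1}_{t-1}\cap S_u\big).
$$

By induction, $Y^u_{t+1}\subseteq Y^{u-1}_t\subseteq Y^u_t$. It follows that

$$
\dim Y^u_t-\dim Y^{u-1}_t=\dim(Y^{u-1}_{t-1}\cap S_u)-\dim(Y^{u-1}_t\cap S_u).
$$

Summed over $t\ge1$, the right side equals $\dim S_u$. The final chain $(Y_t)$ therefore satisfies $\sum_{t\ge1}\dim Y_t=\sum_u\dim S_u$. Construct the chains $(Y'^{\,u}_t)$ and $(Y'_t)$ from the spaces $S'_u$ in the same way.

If the inclusion for $\phi_k$ fails $g$ times in the first $u$ steps, then $\phi_k(Y^u_{t+g})\subseteq Y'^{\,u}_t$ for all $t$. This follows by induction on $u$. At a step without failure, apply $\phi_k$ to the recursion. At a step with failure, use $Y^u_{t+g}\subseteq Y^{u-1}_{t+g-1}$ and $Y'^{\,u-1}_t\subseteq Y'^{\,u}_t$.

Thus $\phi_k(Y_{t+i})\subseteq Y'_t$ for every $k$. By (15),

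$$
\sum_{t\ge1}\dim Y'_t\ge\rho_l\sum_{t\ge1}\dim Y_{t+i}\ge\rho_l\Big(\sum_{t\ge1}\dim Y_t-in_l\Big),
$$

which is the assertion. ∎

### E. Proof of Theorem 4

Fix $P$ and $Q$. We use summation by parts in the following form. If $f$ is nonnegative and nonincreasing, $u_0=0$, and all $u_l\ge0$, then

$$
\sum_lf(\rho_l)(u_l-u_{l-1})\ge0. \tag{16}
$$

Fix a cell. Apply (16) with $f=\alpha_{i-1}-\alpha_i$, and with $u_l$ equal to the right side of (11) minus its left side, for $C=C^l$. Summing over $i\in[L]$ gives

$$
\sum_{l,j}(L-j)\alpha_j(\rho_l)\Delta_lp_j\le\sum_{l,j}\beta_j(\rho_l)\Delta'_lp_j . \tag{17}
$$

Next apply (16) with $f=\sigma_j$ and $u_l=p_j(C^l)$, and sum over $j$. Using (10), (17) and $\sum_j\Delta_lp_j=n_l$, we obtain

$$
(Pm_s+Lm_p)\dim A\ge\sum_ln_l\nu(\rho_l)+\sum_{l,j}\beta_j(\rho_l)\big(\rho_l\Delta_lp_j-\Delta'_lp_j\big). \tag{18}
$$

By Lemma 2(a), we can write $\beta_j=\beta_L-\sum_{i=1}^Lw_i(i-j)^+$ with all $w_i\ge0$. Taking $j=0$ gives $\sum_iiw_i=\beta_L$. Since $\sum_j\Delta'_lp_j=\rho_ln_l$, equation (9) shows that the contribution of layer $l$ to the last sum in (18) is

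$$
\sum_iw_i(\rho_l)\big(\Delta'_le_i-\rho_l\Delta_le_i\big).
$$

By Lemma 4 and $\sigma_L=0$, its average over the $\Lambda_0$ cells is at least

$$
-\frac{n_l\rho_l\beta_L(\rho_l)}{\Lambda_0}=-\frac{n_l\,(P-\nu(\rho_l))}{\Lambda_0}.
$$

Averaging (18) over the cells and rearranging gives

$$
(P\hat m_s+L\hat m_p)\dim A\ge\sum_ln_l\nu(\rho_l).
$$

We have $\rho_l+Q\nu(\rho_l)\ge V$ for every $l$, by continuity if $\rho_l=0$. Together with (14), this yields $R+Q(P\hat m_s+L\hat m_p)\ge V$. Lemma 1 now gives $(\hat m_s,\hat m_p,R)\in\mathcal K_L$. Since $\mathcal K_L$ is closed, the same holds for limits of schemes. ∎

### F. Proof of Corollary 1

Part (i) follows from Theorems 1 and 4, because $\hat m_s\le m_s+1/\Lambda_0$ and $\hat m_p\le m_p$. Part (iii) follows from the same theorems, because $(\hat m_s,\hat m_p)\to(m_s,m_p)$ and $\mathcal K_L$ is closed.

It remains to prove the last inequality in (ii). Put $\eta=\Lambda_0m_s/(\Lambda_0m_s+1)$, and consider a basic point with parameters $(r,\rho)$, where $r\le L$. By Lemma 2(c),

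$$
\sum_{j<r}\pi_j\sigma_j(\rho/\eta)+\eta\pi_r\sigma_L(\rho/\eta)\ge0.
$$

By (2), the terms containing $\alpha$ or $\beta$ add up to

$$
\rho\sum_{j\le r}\pi_j\beta_j-\frac\rho\eta\sum_{j<r}\pi_j\beta_j-\rho\pi_r\beta_L\le0 .
$$

Hence $\eta P\mu_s+L\mu_p\ge(1-(1-\eta)\mu_s)\,\nu(\rho/\eta)$. Since $V\le\rho/\eta+Q\nu(\rho/\eta)$, we get

$$
\rho/\eta+Q(\eta P\mu_s+L\mu_p)+(1-\eta)V\mu_s\ge V.
$$

This also holds for $r=L+1$, where $\mu_s=0$. It is a linear inequality in $(\mu_s,\mu_p,\rho)$ with nonnegative coefficients, so it holds throughout $\mathcal K_L$. At the point $(\hat m_s,\hat m_p,R^{\rm lin}_{\mathcal U})$, it becomes

$$
\frac{\Lambda_0+1}{\Lambda_0\eta}R^{\rm lin}_{\mathcal U}+Q(Pm_s+Lm_p)\ge V.
$$

Lemma 1 completes the proof. ∎

## VII. Conclusion

We determined the optimal file-wise linear tradeoff for shared and private caches when $N\ge K$ and the number of maximally loaded helpers grows. The tradeoff is the same with and without advance knowledge of the association, provided that the largest load is known. Either coded placement or knowledge of the association suffices to reach it. Having neither can cost a factor larger than $3/2$.

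The lower bound remains to be extended to nonlinear schemes and to coding across files. The exact tradeoff is also open when only a few helpers have the largest load. Finally, our schemes need a large subpacketization, and it would be useful to reduce it.

## Appendix: Proof of Lemma 2

*Construction.* Put $\kappa=(1+\rho)^L\big(\frac L{1+\rho}-\nu\big)\ge0$. For $0\le j<L$, define

$$
\tilde\alpha_j=\frac1{1+\rho}-\kappa\int_1^\infty\frac{y^j\,dy}{(\rho+y)^{L+1}},\qquad\tilde\beta_{j+1}=(j+1)\tilde\alpha_j,\qquad\tilde\beta_0=0 .
$$

The sequence $\tilde\beta_j$ is concave, since $jy^{j-1}$ is convex in $j\ge0$ for $y\ge1$. Integrating the derivative of $y^j(\rho+y)^{-L}$ over $[1,\infty)$ gives

$$
j+(L-j)\tilde\alpha_j-\rho\tilde\beta_j=\nu\qquad(0\le j<L). \tag{19}
$$

Multiplying by $\pi_j$ and using (2), these equations telescope to

$$
\rho\pi_j\tilde\beta_j=\sum_{i<j}\pi_i(\nu-i)\qquad(j\in[L]).
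$$

By the definition of $\nu$, the right side is at most $\pi_j(P-\nu)$. Equality holds when $j$ is a minimizing parameter $r$. Also, $\tilde\beta_1=\nu/L>0$. Thus $\tilde\beta_j$ attains its maximum at $j=r$, and $\rho\tilde\beta_r=P-\nu$. Define

$$
\beta_j=\tilde\beta_{\min(j,r)}=\max_{i\le j}\tilde\beta_i,\qquad\alpha_{j-1}=\beta_j/j .
$$

Property (a) follows. So does the nonnegativity in (b), because $\beta_j/j$ is nonnegative and nonincreasing in $j$.

We have $\sigma_j=0$ for $j<r$ and for $j=L$. For $r\le j<L$,

$$
\sigma_j=g(j)-P,\qquad g(j)=j+\beta_r\frac{L-j}{j+1}. \tag{20}
$$

The function $g$ is convex. From (19) and the maximality of $\tilde\beta_r$,

$$
g(r-1)=\nu+\rho\beta_{r-1}\le P,\qquad g(r)\ge r+(L-r)\tilde\alpha_r=P.
$$

Hence $g(j)\ge P$ for $j\ge r$, and every $\sigma_j$ is nonnegative.

*Monotonicity.* All the functions defined above are continuous in $\rho$. Since $\nu$ is a minimum of finitely many rational functions, $(0,\infty)$ splits into finitely many intervals on which $r$ can be held fixed. It suffices to prove monotonicity inside each interval, where the functions are differentiable.

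Put $z_j=-\alpha_j'$ for $j<r$, and $z_r=z_{-1}=0$. Differentiating the equations $\sigma_j=0$ for $j<r$, and $\sigma_L=0$, gives

$$
(L-j)z_j-\rho jz_{j-1}+\beta_j=-\nu'\qquad(0\le j\le r). \tag{21}
$$

Multiplying by $\pi_j$ and telescoping yields

$$
(L-j)\pi_jz_j=\sum_{i\le j}\pi_i(-\nu'-\beta_i).
$$

The sum is zero for $j=r$, and $-\nu'-\beta_i$ is nonincreasing in $i$. All the partial sums are therefore nonnegative. In particular, $z_{r-1}\ge0$, so $\beta_r$ is nonincreasing in $\rho$. With (20), this proves (c). It also proves (b) for $j\ge r$, where $\alpha_{j-1}-\alpha_j$ is a positive constant times $\beta_r$.

For the remaining cases, put $u_j=z_{j-1}-z_j$ for $j\in[r]$. We know that $u_r\ge0$. For $1\le j<r$, the second difference of (21) and the concavity of $\beta$ give

$$
\big(L-j+1+\rho(j+1)\big)u_j\ge(L-j-1)u_{j+1}+\rho(j-1)u_{j-1},
$$

where the last term is absent for $j=1$. If the smallest $u_j$ were negative, its index would satisfy $j<r$. The inequality would then imply $2(1+\rho)u_j\ge0$, a contradiction. Hence every $u_j$ is nonnegative, which completes (b).

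Finally, $0\le\alpha_j\le\alpha_0=\nu/L\le1$, and each $\alpha_j$ is monotone by (b). The limits at $\rho=0$ therefore exist. ∎
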